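\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\mathsf d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\DeclareMathOperator{\Var}{Var}

\title{A Sharp Threshold for Out-of-Distribution Identification\\ in Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a distribution shift must be, in Wasserstein distance, before $m$ test samples can identify it as Out-of-Distribution (OOD). Let $e_N$ be the Wasserstein error of the empirical measure of $N$ in-distribution samples. On any Polish space, and under a moment bound only, we construct a test that detects all shifts just above $e_N$ when $m\gg\sqrt N$. When $m\ll\sqrt N$, every test misses some shift just below $e_N$. In high dimension this gives a sharp threshold at $e_{m^2}$, with leading constant one. For the standard Gaussian in dimension $d\to\infty$, the threshold is $W_2^2=2d(1-\sqrt{1-m^{-4/d}})$, and the usual plug-in Wasserstein test needs essentially the square of the optimal sample size. On the Hamming cube we obtain the exact exponent of the sample complexity.
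\end{abstract}

\section{Introduction}

A deployed model should raise an alarm when its inputs stop following the distribution $P$ that it was built for. \citet{caron} treat this as a goodness-of-fit problem. Given $m$ test samples from $Q$, with empirical measure $\hat Q_m$, their test rejects for large values of $m^{1/2}W_p(P,\hat Q_m)$. Their main theorem asserts uniform consistency whenever $m^{1/2}W_p(P,Q)\to\infty$. Its proof takes $m^{1/2}W_p(Q,\hat Q_m)$ to be tight, which fails for every density in dimension $d\ge3$. The correct condition for high-dimensional data therefore has to be found by other means.

Several works address this question. \citet{hallin} prove that the plug-in test is consistent against fixed alternatives. \citet{doba} and \citet{deng} use multiscale partitions to test with fewer samples than estimation requires, and the latter also give bounds for individual nulls under a doubling condition. The strongest minimax results we know are those of \citet{lee}. For the worst null on a compact space, they bound the separation radius through covering numbers, up to logarithms. On $[0,1]^d$ with $d\ne4p$ their bounds match up to constant factors, the rate being $m^{-2/d}$ when $d>4p$. On unbounded domains they match up to logarithms under exponential tails. For distances defined by a class of bounded functions, which include $W_1$ on a bounded space, \citet{bun} show that Rademacher complexity under the null determines the sample complexity up to a quadratic factor. These results do not locate the threshold in high dimension, where a constant factor in the distance corresponds to a factor $\exp(\Theta(d))$ in the sample size.

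In this work we locate it. We show, for each individual null and every $p\ge1$, that \emph{testing with $m$ samples resolves the same distance as the empirical measure does with $m^2$ samples}, up to explicit remainders that are negligible in high dimension (Theorem~\ref{thm:main}). For the Wasserstein distance this closes the quadratic gap, with no constant factor lost in the separation. We deduce exact thresholds for Gaussian and product nulls. In fixed dimension $d>4p$, we obtain a necessary and sufficient condition for uniform consistency under polynomial moments, without logarithms. We also find the threshold of the plug-in $W_2$ test in high dimension, which is $e_m$ instead of $e_{m^2}$.

\section{Problem Framework}

Let $(\cX,\dist)$ be a complete separable metric space with a base point $o$, and write $|x|=\dist(x,o)$. Fix $p\in[1,\infty)$ and a level $\alpha\in(0,1)$. The $p$-Wasserstein distance is
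\[
W_p(P,Q)=\inf_{\pi}\Big(\int \dist(x,y)^p\,\pi(dx,dy)\Big)^{1/p},
\]
where $\pi$ ranges over couplings of $P$ and $Q$. For $M>0$, let $\cP(M)$ be the set of laws $Q$ with $\int|x|^{2p}dQ\le M^{2p}$. The In-Distribution (ID) law $P$ is known; it may be a generative model fitted at training time. \emph{Throughout we assume $P\in\cP(M/2)$.}

\begin{problem}[Uniform OOD Detection]
We observe i.i.d.\ samples $X_1,\dots,X_m$ from $Q$. A test $\phi:\cX^m\to[0,1]$ has power $\varrho_\phi(Q)=\E_Q\phi$, and has level $\alpha$ if $\varrho_\phi(P)\le\alpha$. The aim is to determine
\[
\beta_m(\Delta)=\inf_{\phi\text{ of level }\alpha}\ \sup\big\{1-\varrho_\phi(Q):\ Q\in\cP(M),\ W_p(P,Q)\ge\Delta\big\},
\]
with $\sup\emptyset=0$.
\end{problem}

Uniform consistency at separation $\Delta_m$ is possible exactly when $\beta_m(\Delta_m)\to0$. Ignoring the data gives $\beta_m\le1-\alpha$. We call $r_m$ a \emph{sharp threshold} if, for every fixed $\eta\in(0,1)$,
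\[
\beta_m\big((1+\eta)r_m\big)\to0\qquad\text{and}\qquad\beta_m\big((1-\eta)r_m\big)\to1-\alpha .
\]
In such limits $\cX$, $P$ and $M$ may all depend on $m$.

\begin{remark}[Moment Bound]
On a bounded space, $M=2\operatorname{diam}\cX$ imposes no restriction on $P$ or $Q$. On an unbounded space some restriction is needed, since an unobservably small mass can be moved arbitrarily far \citep[Proposition 2]{lee}.
\end{remark}

\section{A Wasserstein Collision OOD Test}\label{sec:test}

Let $\hat P_N$ be the empirical measure of $N$ independent draws from $P$. Define the empirical error and the equal-weight quantization error by
\[
e_N=\big(\E W_p^p(P,\hat P_N)\big)^{1/p},\qquad
u_k=\inf_{n\le k}\ \inf_{y_1,\dots,y_n}W_{2p}\Big(P,\frac1n\sum_{i=1}^n\delta_{y_i}\Big).
\]
We have $e_N\le M$ and $u_k\le M/2$. The numbers $u_k$ enter only through the remainder
\begin{equation}\label{eq:B}
B_N=m^{-1/(2p)}\Big(M+\sum_{j\ge0:\,2^j<N}2^{j/(4p)}u_{2^j}\Big)\ \le\ 5pM\,(N/m^2)^{1/(4p)} .
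\end{equation}

The test compresses each observation to a label that is uniform under $P$. It then checks that the reconstruction error is not too large and that labels do not coincide too often. Fix an integer $2\le N\le m^2$ and put $J=\lceil\log_2N\rceil$. For $0\le j\le J$ we define a code with $k_j\le2^j$ labels, an encoder $K^j_\omega(x,\cdot)$ (a law on labels), and decoders $G^j_{\omega,i}$ (laws on $\cX$).

\begin{itemize}
\item \emph{Fine code, $j=J$.} Let $k_J=N$ and draw $\omega=(Y_1,\dots,Y_N)$ from $P^{\otimes N}$. Given $\omega$, couple $X\sim P$ with a uniform label $\ell$ so as to minimize $\E\,\dist(X,Y_\ell)^p$. The encoder is the conditional law of $\ell$ given $X$, and $G^J_{\omega,i}=\delta_{Y_i}$.\footnote{Optimal couplings can be chosen measurably in $\omega$ \citep[Corollary 5.22]{villani}. We fix a jointly measurable version of each encoder, defined at every $x$. The results hold for any such version.}
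\item \emph{Coarse codes, $j<J$.} Let $v_j=u_{2^j}+2^{-j/(4p)}M/J$. Choose $k_j\le2^j$ points $y_i$ and a coupling of $X\sim P$ with a uniform label $\ell$ such that $\E\,\dist(X,y_\ell)^{2p}\le v_j^{2p}$. The encoder is the law of $\ell$ given $X$, and the decoder is the law of $X$ given $\ell$. Neither depends on $\omega$.
\end{itemize}

Encoding followed by decoding gives the Markov kernels
\[
T_j(x,\cdot)=\E_\omega\sum_iK^j_\omega(x,i)\,G^j_{\omega,i}.
\]
They satisfy $PT_j=P$, and $T_0(x,\cdot)=P$ because $k_0=1$. Let $L^j_\omega=T_JT_{J-1}\cdots T_{j+1}K^j_\omega$, where kernels act from left to right and $L^J_\omega=K^J_\omega$. For $1\le j\le J$ set
$w_j=2^{(j-1)/(4p)}v_{j-1}/(m^{1/(2p)}B_N)$, so that $\sum_jw_j=1$. Define
\[
c(x)=\int\dist(x,y)^p\,T_J(x,dy),\qquad
h(x,x')=\sum_{j=1}^J\frac{w_j}{\sqrt{k_j}}\Big(k_j\,\E_\omega\sum_iL^j_\omega(x,i)L^j_\omega(x',i)-1\Big).
\]
The test $\phi_N$ declares the batch OOD if
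\begin{equation}\label{eq:test}
S:=\frac1m\sum_{a=1}^mc(X_a)>e_N^p+M^p\sqrt{\frac2{\alpha m}}
\qquad\text{or}\qquad
Z:=\frac1{m-1}\sum_{a\ne b}h(X_a,X_b)>3\sqrt{\frac2\alpha}.
\end{equation}

\subsection{OOD Identifiability and Test Power}

The first part of our main theorem needs no further assumption. The other parts use two conditions on the ID law.
\begin{itemize}
\item[(C1)] There are constants $A<\infty$ and $0\le\gamma<1/(4p)$ such that, for all large $m$,
\[
M\le A\,m^{2\gamma}e_{m^2}\qquad\text{and}\qquad u_k\le A\,(m^2/k)^{\gamma}e_{m^2}\quad(1\le k\le m^2).
\]
\item[(C2)] For every fixed $s>0$, we have $e_{\lceil sm^2\rceil}/e_{m^2}\to1$.
\end{itemize}
Informally, (C1) says that the effective dimension exceeds $4p$, and (C2) that it diverges. Condition (C1) is automatic, with $\gamma=0$, when $e_{m^2}/M$ stays away from zero.

\begin{theorem}[Sharp Uniform Consistency]\label{thm:main}
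Let $m\to\infty$, with $\cX$, $P$, $M$ and $N\ge2$ allowed to depend on $m$. Fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] If $N/m^2\to0$, then $\beta_m(e_N+\eta M)\to0$. If $N/m^2\to\infty$, then $\beta_m(e_N-\eta M)\to1-\alpha$.
\item[(b)] Under (C1), $\beta_m(\Delta_m)\to0$ whenever $\Delta_m/e_{m^2}\to\infty$, while $\liminf\beta_m((1-\eta)e_{m^2})>0$.
\item[(c)] Under (C1) and (C2), $e_{m^2}$ is a sharp threshold.
\end{itemize}
\end{theorem}

All proofs are in the appendix. Theorem~\ref{thm:main} rests on two finite-sample bounds. Their constants do not depend on the space, and the coefficient of $e_N$ in each is one or arbitrarily close to one.

\begin{theorem}[Non-Asymptotic Lower Bound on Power]\label{thm:power}
For $2\le N\le m^2$, the test $\phi_N$ has level $\alpha$. If $t\ge16/\alpha$ and $Q\in\cP(M)$ satisfies
\[
W_p(P,Q)\ \ge\ (1+2t^{-1/4})\,e_N+9\,t^{1/(2p)}B_N,
\]
then $\varrho_{\phi_N}(Q)\ge1-40\,t^{-1/2}$.
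\end{theorem}

\begin{theorem}[Worst Case Upper Bound on Power]\label{thm:converse}
Let $N\ge2m$. For every test $\phi$ of level $\alpha$ there is $Q\in\cP(M)$ with
\[
W_p(P,Q)\ge e_N-2MN^{-1/(2p)}\qquad\text{and}\qquad
1-\varrho_\phi(Q)\ge\exp(-m^2/N)\big(1-\alpha-\sqrt{m/N}\big).
\]
\end{theorem}

In the fixed-dimensional setting of \citet{caron}, these bounds give the condition that replaces $m^{1/2}W_p\to\infty$.

\begin{corollary}[Fixed Dimension]\label{cor:fixed}
Let $\cX=\mathbb R^d$ with $d>4p$, and let $P$ and $M$ be fixed. Suppose that $P$ has a finite moment of order $4p$ and a nonzero absolutely continuous part. Then $\beta_m(\Delta_m)\to0$ if and only if $m^{2/d}\Delta_m\to\infty$.
\end{corollary}

In low dimension the remainder $B_N$ dominates instead. Suppose that $P$ and $M$ are fixed, $p=1$, $\sum_j2^{j/4}u_{2^j}<\infty$ and $e_N=O(N^{-1/4})$, as for the uniform law on $[0,1]^d$ with $d\le3$. Then Theorem~\ref{thm:power} shows that $\phi_{m^2}$ is uniformly consistent under the original condition $m^{1/2}W_1\to\infty$.

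Our last theorem concerns the plug-in test. It rejects when $W_p(P,\hat Q_m)>\lambda$, where $\lambda$ is the smallest critical value that gives level $\alpha$.

\begin{theorem}[Threshold of the Plug-in Test]\label{thm:plug}
\leavevmode
\begin{itemize}
\item[(a)] If $t>0$, $Q\in\cP(M)$ and $W_p^p(P,Q)\ge e_m^p+(\alpha^{-1/2}+2^pt)M^p/\sqrt m$, the plug-in test has power at least $1-t^{-2}$.
\item[(b)] Let $\cX$ be a Hilbert space, $o=0$, $p=2$ and $\theta=e_m/M$. Suppose that $m\theta^8\to\infty$, and choose $N$ with $N\theta^4/m\to\infty$. For every fixed $\eta\in(0,1)$ there are $Q_m\in\cP(M)$ with
\[
W_2^2(P,Q_m)\ge(1-\eta)e_N^2-2M^2/\sqrt N
\]
against which the power of the plug-in test tends to zero.
\end{itemize}
If in (b) one can also arrange $e_N/e_m\to1$, then the worst case power of the plug-in test tends to one at separation $(1+\eta)e_m$ and to zero at separation $(1-\eta)e_m$.
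\end{theorem}

For example, in the setting of Corollary~\ref{cor:fixed} with $p=2$, we have $e_k\asymp k^{-1/d}$. Taking $N=\lceil m^{1+4/d}\log m\rceil$ gives shifts of size at least $m^{-1/d-4/d^2-o(1)}$ against which the plug-in test has vanishing power. These shifts are polynomially larger than both $m^{-1/2}$ and $m^{-2/d}$.

\subsection{Tests Based on Random Codes}

\emph{Q1: Why a Random Code?}

\smallskip\noindent
Upper bounds based on a fixed partition pay for the diameter of its cells, while lower bounds based on packings gain only the distance between packing points. A constant factor is lost between the two. Our fine code reproduces $P$ exactly after averaging over $\omega$, at transport cost exactly $e_N$. The same random measure $\hat P_N$ serves as the hard alternative in Theorem~\ref{thm:converse}, so the two bounds meet. The coarse codes serve only to make the remainder small relative to $e_N$.

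\medskip\noindent
\emph{Q2: Which Ingredients Are Known?}

\smallskip\noindent
Collision tests and birthday lower bounds are standard in uniformity testing \citep{gr,paninski}. Randomized quantizers that preserve the source law are studied by \citet{saldi}, building on work of Li, Klejsa and Kleijn. \citet{harremoes} proposes goodness-of-fit tests based on rate distortion, and \citet{lemos} compare counts in random Voronoi cells. Lemma~\ref{lem:chain} is a Markov kernel version of the usual multiscale transport bound \citep{weed}, and unequal weighting of scales appears in \citet{lee}. What we add is the test \eqref{eq:test}, its analysis in terms of $e_N$ with leading constant one, and the resulting thresholds.

\section{Examples}

We now compute the threshold for two families of ID laws.

\subsection{Gaussian Latent Features}

Generative models often have standard Gaussian latent features. Write $\psi(s)=2-2\sqrt{1-s}$ for $s\in[0,1]$.

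\begin{corollary}\label{cor:gauss}
Let $P=\mathcal N(0,I_d)$ on Euclidean $\mathbb R^d$, $p=2$, and $M=M_0\sqrt d$ with $M_0\ge3$ fixed. If $d,m\to\infty$ at any relative speed, then
\[
r_m=\sqrt{d\,\psi(m^{-4/d})}
\]
is a sharp threshold. If also $\log m=o(d^2)$, the worst case power of the plug-in test passes from zero to one at $\sqrt{d\,\psi(m^{-2/d})}$, in the sense of Theorem~\ref{thm:plug}.
\end{corollary}

Thus, for fixed $\varepsilon\in(0,2)$, detecting every shift with $W_2^2\ge\varepsilon d$ takes $(\varepsilon-\varepsilon^2/4)^{-d/4+o(d)}$ samples. The plug-in test takes $(\varepsilon-\varepsilon^2/4)^{-d/2+o(d)}$.

\subsection{Product Laws and Binary Features}

Let $\mu$ be a law with a finite moment of order $2p$ on a Polish metric space $(\mathcal Y,\dist_0)$. Equip $\cX=\mathcal Y^d$ with $\dist(x,y)^p=d^{-1}\sum_l\dist_0(x_l,y_l)^p$, and fix $M$ such that $\mu^{\otimes d}\in\cP(M/2)$ for all $d$. With mutual information $I$ measured in nats, let
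\[
D(R)=\inf\{\E\,\dist_0(X,Y)^p:\ X\sim\mu,\ Y\sim\mu,\ I(X;Y)\le R\}.
\]
This is the output-constrained distortion-rate function of \citet{saldi}, also known as the information-constrained transport cost \citep{bai}.

\begin{corollary}\label{cor:product}
Let $P=\mu^{\otimes d}$, $d\to\infty$ and $d^{-1}\log m\to R\in(0,\infty)$. If $D(2R)>0$, then $D(2R)^{1/p}$ is a sharp threshold.
\end{corollary}

Take $\mu$ uniform on $\{0,1\}$ and $p=1$. A coupling with $\Pr(X\ne Y)=\varepsilon$ has information $(1-H(\varepsilon))\log2$, where $H$ is the binary entropy in bits. So, for fixed $\varepsilon\in(0,1/2)$, testing uniformity on $\{0,1\}^d$ at Wasserstein distance $\varepsilon$, under the normalized Hamming metric, has sample complexity
\[
2^{(1-H(\varepsilon))d/2+o(d)} .
\]

\section{Conclusion}

For high-dimensional ID laws, Wasserstein shifts become identifiable at $e_{m^2}$. For Gaussian features the plug-in test reaches only $e_m$. Our results are statistical, and we make no claim that $\phi_N$ can be evaluated efficiently. In fixed dimension we determine the rate for $d>4p$, but not the limiting power curve.

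\appendix

\section{Proofs of Theorems}

We first deduce Theorem~\ref{thm:main} from Theorems~\ref{thm:power} and~\ref{thm:converse}, and then prove those two and Theorem~\ref{thm:plug}.

\subsection{Sharp Uniform Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\beta_m$ is nonincreasing and at most $1-\alpha$.

(a) Suppose $N/m^2\to0$. Then $B_N=o(M)$ by \eqref{eq:B}. Fix $t\ge16/\alpha$ with $2t^{-1/4}\le\eta/2$. Since $e_N\le M$, Theorem~\ref{thm:power} gives $\limsup\beta_m(e_N+\eta M)\le40t^{-1/2}$. Let $t\to\infty$. The second claim follows directly from Theorem~\ref{thm:converse}.

(b) Put $\kappa=1/(4p)-\gamma>0$. By (C1), for $N\le m^2$,
\begin{equation}\label{eq:BC}
B_N\le A\,e_{m^2}\,m^{-2\kappa}\Big(1+\sum_{2^j<N}2^{j\kappa}\Big)\le A'\,e_{m^2}(N/m^2)^\kappa,
\qquad Mm^{-1/p}=o(e_{m^2}),
\end{equation}
where $A'$ depends only on $A$ and $\kappa$. Take $N=m^2$. Theorem~\ref{thm:power} gives $\limsup\beta_m(\Delta_m)\le40t^{-1/2}$ for every $t\ge16/\alpha$. Theorem~\ref{thm:converse} gives $\liminf\beta_m((1-\eta)e_{m^2})\ge(1-\alpha)\exp(-1)$.

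(c) Fix $t\ge16/\alpha$ with $2t^{-1/4}\le\eta/3$. Then fix $s\in(0,1)$ with $9t^{1/(2p)}A's^\kappa\le\eta/3$, and let $N=\lceil sm^2\rceil$. By (C2) and \eqref{eq:BC}, the separation required in Theorem~\ref{thm:power} is at most $(1+2\eta/3+o(1))e_{m^2}$. Hence $\limsup\beta_m((1+\eta)e_{m^2})\le40t^{-1/2}$, and we let $t\to\infty$.

For the converse, take $N=\lceil sm^2\rceil$ with $s>1$. Theorem~\ref{thm:converse}, (C2) and \eqref{eq:BC} give $\liminf\beta_m((1-\eta)e_{m^2})\ge(1-\alpha)\exp(-1/s)$. Let $s\to\infty$.
\end{proof}

\subsection{Lower Bound on Power}

For a Markov kernel $T$, write $c_T(x)=\int\dist(x,y)^pT(x,dy)$.

\begin{lemma}\label{lem:chain}
Let $T_0,\dots,T_{J-1}$ be any Markov kernels preserving $P$. Let $\mu_0,\dots,\mu_J$ be laws with $\mu_{j-1}=\mu_jT_{j-1}$ and $\mu_0=P$. Then
\[
W_p(\mu_J,P)\le2\sum_{j=1}^J\Big(\int c_{T_{j-1}}\,d|\mu_j-P|\Big)^{1/p}.
\]
\end{lemma}

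\begin{proof}
The definition of $W_p$ and its triangle inequality extend to finite measures of equal mass. For a signed measure $\sigma$ of total mass zero, put $\Omega(\sigma)=W_p(\sigma^+,\sigma^-)$. Leaving common mass in place shows that $W_p(\nu,\nu')\le\Omega(\nu-\nu')$. Therefore
\begin{align*}
\Omega(\sigma)&\le W_p(\sigma^+,\sigma^+T)+W_p(\sigma^+T,\sigma^-T)+W_p(\sigma^-T,\sigma^-)\\
&\le2\Big(\int c_T\,d|\sigma|\Big)^{1/p}+\Omega(\sigma T).
\end{align*}
Apply this with $\sigma=\mu_j-P$ and $T=T_{j-1}$, for $j=J,\dots,1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $\mu_{J+1}=Q$ and $\mu_j=\mu_{j+1}T_j$, so that $\mu_0=P$. For $1\le j\le J$, the label law at level $j$ is $q=q^{j,\omega}=QL^j_\omega=\mu_{j+1}K^j_\omega$. Define
\[
\chi^2_{j,\omega}=k_j\sum_i(q_i-1/k_j)^2,\qquad
z_j=\frac m{\sqrt{k_j}}\,\E_\omega\chi^2_{j,\omega},\qquad
z=\sum_{j=1}^Jw_jz_j .
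\]
Then $\E_QZ=z$, and $z=0$ when $Q=P$.

\emph{Step 1: the variance of $Z$.} We claim that
\begin{equation}\label{eq:varZ}
\Var_QZ\le9(1+z)^{3/2}.
\end{equation}
Fix $j$ and $\omega$, and abbreviate $k=k_j$, $\chi=\chi_{j,\omega}$ and $y=m\chi^2/\sqrt k$. Since $k\le N\le m^2$, we have $\chi^2\le y$. Draw labels $\ell_a\sim L^j_\omega(X_a,\cdot)$ independently; they are i.i.d.\ with law $q$. Put
\[
Z_{j,\omega}=\frac1{(m-1)\sqrt k}\sum_{a\ne b}\big(k\mathbf 1\{\ell_a=\ell_b\}-1\big).
\]
The numbers $\xi_i=kq_i-1$ satisfy $\sum_i\xi_i^2=k\chi^2$, so $\max_i|\xi_i|\le\sqrt k\chi$. The two variance components of this U-statistic therefore satisfy
\begin{align*}
\zeta_1&=\Var(kq_{\ell_1})\le\frac1k\sum_i(1+\xi_i)\xi_i^2\le\chi^2+\sqrt k\chi^3,\\
\zeta_2&=\Var(k\mathbf 1\{\ell_1=\ell_2\})\le k(1+\chi^2).
\end{align*}
Hence
\[
\Var Z_{j,\omega}\le\frac{m^2}k\Big(\frac{4\zeta_1}m+\frac{4\zeta_2}{m^2}\Big)\le4+8y+4y^{3/2}\le9(1+y)^{3/2}.
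\]
The statistic $Z$ is the average of $\E[Z_{j,\omega}\mid X_1,\dots,X_m]$ over $\omega$ and over $j$ with weights $w_j$. Conditional expectation does not increase variance, and the corresponding average of $y$ is $z$. Minkowski's inequality and the concavity of $(1+y)^{3/4}$ now give \eqref{eq:varZ}.

\emph{Step 2: the level.} By construction $\int c\,dP=e_N^p$. If $X\sim P$ and $Y\sim T_J(X,\cdot)$, then $Y\sim P$, so $\int c^2dP\le\E\,\dist(X,Y)^{2p}\le M^{2p}$. By Chebyshev's inequality, each event in \eqref{eq:test} has null probability at most $\alpha/2$.

\emph{Step 3: collisions control the decoded law.} We claim that
\begin{equation}\label{eq:decoded}
W_p(QT_J,P)\le5B_N\,z^{1/(2p)}.
\end{equation}
Every code satisfies $\E_\omega k_j^{-1}\sum_iG^j_{\omega,i}=P$. For bounded $f$, the Cauchy--Schwarz and Jensen inequalities thus give
\[
\int f\,d(\mu_j-P)=\E_\omega\sum_i(q_i-1/k_j)\int f\,dG^j_{\omega,i}\le(\E_\omega\chi^2_{j,\omega})^{1/2}\,\|f\|_{L^2(P)}.
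\]
By choosing signs and truncating, the same bound holds for $\int f\,d|\mu_j-P|$ for every measurable $f\ge0$.

In the coarse code $j-1$ with input law $P$, both the input and the output are within $v_{j-1}$ of $y_\ell$ in $L^{2p}$. So $\|c_{T_{j-1}}\|_{L^2(P)}\le(2v_{j-1})^p$. Lemma~\ref{lem:chain} and $k_j\le2^j$ yield
\[
W_p(\mu_J,P)\le4\sum_{j=1}^Jv_{j-1}\Big(\frac{2^{j/2}z_j}m\Big)^{1/(2p)}
=4\cdot2^{1/(4p)}B_N\sum_{j=1}^Jw_jz_j^{1/(2p)} .
\]
Concavity and $4\cdot2^{1/4}<5$ prove \eqref{eq:decoded}.

\emph{Step 4: power when $z\ge t$.} Here $z/2\ge8/\alpha>3\sqrt{2/\alpha}$, so acceptance implies $Z\le z/2$. By \eqref{eq:varZ} and $z\ge16$, this has probability at most $36(1+z)^{3/2}/z^2\le40t^{-1/2}$.

\emph{Step 5: power when $z<t$.} We have no bound on the variance of $c$ under $Q$, so we truncate $c$ in the analysis. The separation hypothesis gives $9M(t/m)^{1/(2p)}\le W_p(P,Q)\le3M/2$, so $t<m$. The function $c$ is finite, since $c(x)\le\sum_i\E\,\dist(x,Y_i)^p$. We can therefore choose $\tau\in[0,\infty)$ with
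\[
Q(c>\tau)\le t/m\le Q(c\ge\tau).
\]
Put $\bar c=\int\min(c,\tau)\,dQ$, and note that $\bar c\ge\tau t/m$.

Let $X\sim Q$ and $Y\sim T_J(X,\cdot)$, and let $X'\sim P$ be optimally coupled with $Y$. Then
\[
\dist(X,X')\le\mathbf 1\{c(X)\le\tau\}\,\dist(X,Y)+\dist(Y,X')+\mathbf 1\{c(X)>\tau\}\,\dist(X,X').
\]
The first term has $L^p$ norm at most $\bar c^{1/p}$. The second has norm at most $5t^{1/(2p)}B_N$ by \eqref{eq:decoded}. By Cauchy--Schwarz, the third has norm at most $\frac32M(t/m)^{1/(2p)}\le\frac32t^{1/(2p)}B_N$. The separation hypothesis thus forces
\[
\bar c^{1/p}\ge(1+2t^{-1/4})e_N+\tfrac52t^{1/(2p)}B_N .
\]
Let $x=t^{-1/4}\le1/2$. Since $(1-x)(1+2x)\ge1$,
\[
(1-x)\bar c\ge\big((1-x)\bar c^{1/p}\big)^p\ge\big(e_N+t^{1/(2p)}B_N\big)^p\ge e_N^p+M^p\sqrt{t/m}.
\]
This exceeds the critical value for $S$. Finally, $S\ge m^{-1}\sum_a\min(c(X_a),\tau)$, and the right side has mean $\bar c$ and variance at most $\tau\bar c/m\le\bar c^2/t$. By Chebyshev's inequality, acceptance has probability at most $1/(tx^2)=t^{-1/2}$.
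\end{proof}

\subsection{Upper Bound on Power}

The next lemma follows the Efron--Stein approach of \citet{dbl}.

\begin{lemma}\label{lem:var}
If $P\in\cP(M_1)$ and $Q\in\cP(M_2)$, then $\Var W_p^p(P,\hat Q_n)\le(M_1+M_2)^{2p}/n$.
\end{lemma}

\begin{proof}
Write $F=W_p^p(P,\hat Q_n)=n^{-1}\sum_i\int\dist(X_i,y)^p\pi_i(dy)$, where the $\pi_i$ are laws with average $P$. Let $F_i$ be the value after replacing $X_i$ by an independent $X'\sim Q$. Reusing the same $\pi_i$ gives $(F_i-F)_+\le n^{-1}\int\dist(X',y)^p\pi_i(dy)$. By the Efron--Stein and Jensen inequalities,
\[
\Var F\le\sum_i\E(F_i-F)_+^2\le\frac1n\iint\dist(x,y)^{2p}\,Q(dx)P(dy)\le\frac{(M_1+M_2)^{2p}}n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Draw $Y_1,\dots,Y_N$ independently from $P$. Let $U$ be the average of $\phi(Y_{i_1},\dots,Y_{i_m})$ over all tuples of distinct indices. Then $\E U\le\alpha$. The variance of a U-statistic of order $m$ is at most $m/N$ times that of its symmetrized kernel \citep{hoeffding}, so $\Var U\le m/(4N)$.

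By Markov's inequality, Lemma~\ref{lem:var} and Chebyshev's inequality, each of the events
\[
\hat P_N\in\cP(M),\qquad W_p^p(P,\hat P_N)\ge e_N^p-2M^p/\sqrt N,\qquad U\le\alpha+\sqrt{m/N}
\]
fails with probability at most $1/4$. Fix a realization in all three, and set $Q=\hat P_N$. Subadditivity of $x^{1/p}$ gives the stated separation.

A batch from $Q$ is obtained by drawing $m$ uniform indices. They are distinct with probability $\prod_{i<m}(1-i/N)\ge\exp(-m^2/N)$, where we used $N\ge2m$. Given that they are distinct, the test accepts with probability $1-U$.
\end{proof}

\subsection{The Plug-in Test}

\begin{proof}[Proof of Theorem~\ref{thm:plug}]
Lemma~\ref{lem:var} and Chebyshev's inequality under the null give
\begin{equation}\label{eq:lambda}
e_m^p-\frac{M^p}{\sqrt{(1-\alpha)m}}\le\lambda^p\le e_m^p+\frac{M^p}{\sqrt{\alpha m}} .
\end{equation}

(a) Averaging optimal couplings shows that $\E W_p^p(P,\hat Q_m)\ge W_p^p(P,Q)$. By Lemma~\ref{lem:var}, the standard deviation is at most $(2M)^p/\sqrt m$. Apply Chebyshev's inequality and \eqref{eq:lambda}.

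(b) The alternative is a slightly shrunken empirical measure. Put
\[
\epsilon=\eta\theta^2,\qquad b=1-\epsilon\in(0,1),\qquad\Gamma=\epsilon e_m^2=\eta\theta^4M^2,\qquad\sigma^2=\int|x|^2dP\le M^2/4 .
\]
For i.i.d.\ $Y_i\sim P$, let $\tilde P_n=n^{-1}\sum_{i\le n}\delta_{bY_i}$. In the identity
\[
|x-by|^2=b|x-y|^2+\epsilon|x|^2-\epsilon b|y|^2,
\]
the integrals of the last two terms do not depend on the coupling. Together with Lemma~\ref{lem:var}, this gives
\begin{equation}\label{eq:shrink}
\E W_2^2(P,\tilde P_n)=b\,e_n^2+\epsilon^2\sigma^2,\qquad\Var W_2^2(P,\tilde P_n)\le M^4/n .
\end{equation}
For $n=m$ the mean is at most $e_m^2-3\Gamma/4$. By \eqref{eq:lambda} and $m\theta^8\to\infty$, we have $\lambda^2\ge e_m^2-\Gamma/4$ for large $m$.

Take the random alternative $Q=\tilde P_N$. A batch from it is $(bY_{i_a})_{a\le m}$, with independent uniform indices $i_a$. Call $a$ a \emph{repeat} if $i_a\in\{i_1,\dots,i_{a-1}\}$; this has probability at most $m/N$. Let $Y'_a$ be a fresh draw from $P$ if $a$ is a repeat, and $Y'_a=Y_{i_a}$ otherwise. The $Y'_a$ are i.i.d.\ from $P$ and independent of the indices.

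Let $\tilde P'_m$ be the empirical measure of the $bY'_a$. Let $\pi_1,\dots,\pi_m$ describe its optimal coupling with $P$, as in Lemma~\ref{lem:var}, chosen as functions of $(Y'_a)_{a\le m}$. Reusing them for the actual batch gives
\[
W_2^2(P,\hat Q_m)\le W_2^2(P,\tilde P'_m)+\Lambda,\qquad
\Lambda=\frac2m\sum_{a\text{ repeat}}\Big(|Y_{i_a}|^2+\int|y|^2\pi_a(dy)\Big).
\]
By independence and $m^{-1}\sum_a\pi_a=P$, we have $\E\Lambda\le4\sigma^2m/N\le M^2m/N$.

Rejection requires that $W_2^2(P,\tilde P'_m)$ exceed its mean by $\Gamma/4$, or that $\Lambda>\Gamma/4$. So the power, averaged over $Q$, is at most
\[
\delta_m=\frac{16}{\eta^2m\theta^8}+\frac{4m}{\eta N\theta^4}\to0 .
\]
Each of the following fails with probability at most $1/4$: the power against $Q$ is at most $4\delta_m$; $Q\in\cP(M)$; and, by \eqref{eq:shrink}, $W_2^2(P,Q)\ge(1-\eta)e_N^2-2M^2/\sqrt N$. Let $Q_m$ be a realization satisfying all three.

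The final assertion follows from (a) and (b), since $N\ge m$ eventually and $M^2/\sqrt m=o(e_m^2)$.
\end{proof}

\section{Additional Results on Empirical Distances}

This appendix estimates $e_N$ and $u_k$ in order to prove the three corollaries.

\subsection{Fixed Dimension}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
We use the following case of \citet[Theorem 1]{fg}: if $r<d/2$ and $P$ has a finite moment of order $2r$, then $\E W_r^r(P,\hat P_k)\le C(k^{-r/d}+k^{-1/2})$. With $r=2p$ it gives $\max(e_k,u_k)\le C'k^{-1/d}$.

Next, $P$ dominates a measure of positive mass with bounded density. For small $c_0>0$, any $k$ balls of radius $c_0k^{-1/d}$ cover at most half of this mass. Hence $e_k\ge c_1k^{-1/d}$ for some $c_1>0$. So (C1) holds with $\gamma=1/d$, and Theorem~\ref{thm:main}(b) gives sufficiency.

Suppose instead that $m^{2/d}\Delta_m\le C_0$ along a subsequence. Choose $s>0$ with $c_1s^{-1/d}>C_0$, and let $N=\lceil sm^2\rceil$. Then $e_N-2MN^{-1/(2p)}\ge\Delta_m$ for large $m$ in the subsequence. Along it, Theorem~\ref{thm:converse} gives $\liminf\beta_m(\Delta_m)\ge(1-\alpha)\exp(-1/s)>0$.
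\end{proof}

\subsection{Link between Information and Empirical Distance}

We need two standard facts from source coding. First, let $X\sim P$ be the input of the fine code and $Y=Y_\ell$ its output. Since $X$ is independent of $\omega$,
\begin{equation}\label{eq:info}
X\sim P,\qquad Y\sim P,\qquad\E\,\dist(X,Y)^p=e_N^p,\qquad I(X;Y)\le I(X;\ell\mid\omega)\le\log N .
\end{equation}
The second fact is soft covering \citep{hv}. Write $\|\sigma\|=|\sigma|(\cX)$.

\begin{lemma}\label{lem:soft}
Let $T(y,dx)=g(y,x)P(dx)$ preserve $P$, and let $\nu=\hat P_NT$. Let $Y\sim P$ and $X\sim T(Y,\cdot)$. For all $\tau>0$, $f\ge0$ and $r\ge1$,
\begin{gather*}
\E\|\nu-P\|\le2\Pr\big(g(Y,X)>\tau\big)+\sqrt{\tau/N},\\
\E\int f\,d|\nu-P|\le\|f\|_{L^2(P)}\big(2\,\E\|\nu-P\|\big)^{1/2},\qquad
\E W_r^r(\hat P_N,\nu)\le\E\,\dist(X,Y)^r .
\end{gather*}
\end{lemma}

\begin{proof}
The density of $\nu$ is $N^{-1}\sum_ig(Y_i,x)$, which has mean one for $P$-almost every $x$. Split $g$ according to whether $g\le\tau$. The average of the bounded part has variance at most $\tau/N$. The centred average of the other part has expected $L^1(P)$ norm at most $2\Pr(g(Y,X)>\tau)$. This proves the first bound. The second follows from Cauchy--Schwarz, since $\E|\nu-P|\le\E\nu+P=2P$. For the third, couple $\hat P_N$ and $\nu$ through $T$.
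\end{proof}

\subsection{Gaussian Laws}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Rescale the metric to $\dist(x,y)=\|x-y\|_2/\sqrt d$, so that $M=M_0$. The function $\psi(s)/s=2/(1+\sqrt{1-s})$ extends continuously to $[0,1]$, with values in $[1,2]$. Hence $\psi(s')/\psi(s)\to1$ whenever $s'/s\to1$. We show that, as $d\to\infty$ and uniformly in $N\ge1$,
\begin{equation}\label{eq:gauss}
\psi(N^{-2/d})\le e_N^2\le(1+o(1))\,\psi(N^{-2/d}),\qquad u_N\le CN^{-1/d},
\end{equation}
where $C$ denotes an absolute constant.

\emph{Lower bound.} Take $(X,Y)$ from \eqref{eq:info}, and let $b=\E\langle X,Y\rangle/d=1-e_N^2/2$. Then $\E\|X-bY\|_2^2=d(1-b^2)$. Since Gaussians maximize entropy for a given second moment,
\[
\log N\ge I(X;Y)\ge-\tfrac d2\log(1-b^2).
\]
Thus $b\le\sqrt{1-N^{-2/d}}$, which is the first inequality in \eqref{eq:gauss}.

\emph{Upper bounds.} Let $O_s(y,\cdot)=\mathcal N(\sqrt{1-s}\,y,sI_d)$, a kernel that preserves $P$. If $X=\sqrt{1-s}\,Y+\sqrt s\,\xi$ with $Y,\xi$ independent and standard Gaussian, then
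\[
X-Y\sim\mathcal N(0,\psi(s)I_d),\qquad
\log g(Y,X)=\tfrac d2\log\tfrac1s+\tfrac12V,\qquad V=\|X\|_2^2-\|\xi\|_2^2 .
\]
By Cauchy--Schwarz, $\E\exp(V/(8\sqrt d))\le(1-1/(4d))^{-d/4}\le2$.

Fix $\eta\in(0,1]$. For $i\ge0$, put $s_i=\min\{1,2^i(1+\eta)N^{-2/d}\}$ and $\nu_i=\hat P_NO_{s_i}$. If $s_i=1$, then $\nu_i=P$. Otherwise let $t_i=\frac d2\log(2^i(1+\eta))$ and $\tau=N\exp(-t_i/2)$, so that $g>\tau$ exactly when $V>t_i$. Lemma~\ref{lem:soft} gives
\[
\E\|\nu_i-P\|\le4\exp\big(-t_i/(8\sqrt d)\big)+\exp(-t_i/4)\le5\big(2^i(1+\eta)\big)^{-\sqrt d/16}.
\]
For $s_i<1$ we have $\nu_{i+1}=\nu_iO_s$, where $(1-s)(1-s_i)=1-s_{i+1}$. In particular $s\le s_{i+1}\le2^{i+1}s_0$. For $r\in\{2,4\}$, the cost $c_{O_s}$ of order $r$ has $L^2(P)$ norm at most $Cs^{r/2}$. Lemma~\ref{lem:chain} of order $r$, Minkowski's inequality and Lemma~\ref{lem:soft} now give
\[
\big(\E W_r^r(\nu_0,P)\big)^{1/r}\le C\sqrt{s_0}\sum_{i\ge0}2^{i/2}\big(2^i(1+\eta)\big)^{-\sqrt d/(32r)}=o(\sqrt{s_0}),
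\]
uniformly in $N$. The last bound of Lemma~\ref{lem:soft} gives $\E W_2^2(\hat P_N,\nu_0)\le\psi(s_0)$ and $\E W_4^4(\hat P_N,\nu_0)\le3\psi(s_0)^2$. Apply the triangle inequality. The case $r=4$, $\eta=1$ bounds $u_N$. The case $r=2$, with $\eta$ arbitrarily small, bounds $e_N$. This proves \eqref{eq:gauss}.

\emph{Thresholds.} By \eqref{eq:gauss}, $e_{m^2}\ge m^{-2/d}$ and $u_k\le C(m^2/k)^{1/d}e_{m^2}$. So (C1) holds with $\gamma=1/9$. Condition (C2) holds because $s^{-2/d}\to1$ for fixed $s$. Theorem~\ref{thm:main}(c) gives the first claim.

For the plug-in test, $\theta\ge m^{-1/d}/M_0$, so $m\theta^8\to\infty$. Take $N=\lceil d\,m^{1+4/d}\rceil$. Then $N\theta^4/m\ge d/M_0^4\to\infty$. If $\log m=o(d^2)$, then $(N/m)^{2/d}\to1$, so $e_N/e_m\to1$ by \eqref{eq:gauss}. Theorem~\ref{thm:plug} applies.
\end{proof}

\subsection{Product Laws}

\begin{proof}[Proof of Corollary~\ref{cor:product}]
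We show that $e_N^p\to D(R')$ whenever $d^{-1}\log N\to R'\in(0,\infty)$. This is a variant, for i.i.d.\ codebooks, of \citet[Theorem 7]{saldi}. The function $D$ is finite, convex and nonincreasing, and so is continuous on $(0,\infty)$.

For $(X,Y)$ in \eqref{eq:info}, independence of the coordinates of $X$ gives $\sum_lI(X_l;Y_l)\le\log N$. Convexity and monotonicity then give $e_N^p\ge D(d^{-1}\log N)$.

Conversely, fix $0<R_1<R_2<R'$ and a coupling $\pi$ of $\mu$ with itself that has information at most $R_1$. Let $T$ apply its conditional law independently in each coordinate. By the law of large numbers, $\Pr(g>\exp(dR_2))\to0$. Lemma~\ref{lem:soft} thus gives $\E\|\nu-P\|\to0$ for $\nu=\hat P_NT$. Lemma~\ref{lem:chain}, with the single kernel $T_0(x,\cdot)=P$, and Lemma~\ref{lem:soft} yield
\[
\E W_p^p(\nu,P)\le(2M)^p\big(2\,\E\|\nu-P\|\big)^{1/2}\to0,\qquad
\E W_p^p(\hat P_N,\nu)\le\int\dist_0^p\,d\pi .
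\]
Hence $\limsup e_N^p\le\int\dist_0^p\,d\pi$. Optimize over $\pi$ and let $R_1\uparrow R'$.

Taking $R'=2R$, we obtain $e^p_{\lceil sm^2\rceil}\to D(2R)>0$ for every $s>0$. So (C1) holds with $\gamma=0$, (C2) holds, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

\end{document}
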